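# The finiteness conjecture for 2×2 sign matrices and some 3×3 binary matrices, without a computer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mejstrik proved by computer that the finiteness conjecture for the joint spectral radius holds for all pairs of (a) binary 2×2 matrices, (b) sign 2×2 matrices, and (c) binary 3×3 matrices. We give a short proof of (a) and (b) that can be checked by hand. It reduces the 6561 pairs of sign matrices to seven, and treats these with two one-parameter families of products.

We do not obtain (c) in full. In dimension three we cover only the pairs for which $AB$ or $BA$ has rank at most one, which are 90100 of the 262144 ordered pairs, and those which a permutation of the coordinates makes block triangular.

## 1 Introduction

The joint spectral radius, introduced by Rota and Strang [13], measures how fast long products of given matrices can grow.

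**Definition 1.1.** For $A,B\in\mathbb R^{d\times d}$ put
$$\operatorname{JSR}(A,B)=\lim_{n\to\infty}\ \max_{|W|=n}\|W\|^{1/n},$$
where $W$ runs over the words in $A$ and $B$, read as matrix products, and $|W|$ is the length of $W$. A word whose spectral radius satisfies $\rho(W)^{1/|W|}=\operatorname{JSR}(A,B)$ is a *spectral maximizing product* (s.m.p.).

The *finiteness conjecture* of Lagarias and Wang [8] asserts that an s.m.p. exists. It fails for real matrices [3]. According to [14], Li has recently disproved it for pairs of binary matrices when the dimension is unrestricted.

In small dimensions there are positive results. Jungers and Blondel [7] settled pairs of *binary* 2×2 matrices, with entries in $\{0,1\}$. Cicone, Guglielmi, Serra-Capizzano and Zennaro [4] settled pairs of *sign* 2×2 matrices, with entries in $\{-1,0,1\}$, by a case analysis based on extremal polytope norms. Mejstrik [10] reproved both results with the invariant polytope algorithm and added pairs of binary 3×3 matrices. After reductions, his three proofs run the algorithm on 6, 166 and 15908 pairs, respectively.

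### 1.1 Overview and main results

In Section 2 we find s.m.p.s by cutting long products into blocks and bounding all blocks in one explicit norm. In Section 3 we deduce Theorem 3.1, which contains both two-dimensional statements of [10] at full strength.

**For binary 3×3 matrices our result is partial.** Section 4 describes its extent. We have no replacement for Mejstrik's computation in the general case.

Several ingredients are due to others.

- The argument for negative determinants is Laskawiec's [9, Lemmas 6.7 and 6.8]. We include a condensed proof.
- The rank-one argument is a small variation of results of Dai [5] and Morris [12], in which one of the generators has rank one.
- Passing to factors of products of maximal norm is standard; see for instance [12].
- Infinite families of blocks also underlie the tree method of Möller and Reif [11].

Our contribution is the treatment of pairs with two positive determinants, in Propositions 2.3 and 2.4 and Section 3.1. The seven pairs in these propositions lie outside the regions classified in [9]. Their s.m.p.s can be read off the tables in [10], but we assume no result of [4], [7], [9] or [10].

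### 1.2 Notation

When the pair is fixed we write $r=\operatorname{JSR}(A,B)$. A *factor* of a word is a finite string of consecutive letters. A *tail* of an infinite word is what remains after deleting a finite prefix. The Euclidean operator norm is $\|\cdot\|_2$, and $\varphi=(1+\sqrt5)/2$. We set
$$U=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad E=UJ=\begin{bmatrix}1&-1\\1&0\end{bmatrix}.$$
Then $J^2=E^3=-I$, $EJ=-U$, and $\|U\|_2=\|E\|_2=\|E^2\|_2=\varphi$.

By submultiplicativity, every operator norm satisfies
$$r^n\le\max_{|W|=n}\|W\|\qquad(n\ge1).\tag{1}$$
We use two classical theorems, both also presented in [6].

- **Berger and Wang [2].** We have $r=\sup_W\rho(W)^{1/|W|}$.
- **Barabanov [1].** If $A$ and $B$ have no common invariant subspace other than $0$ and $\mathbb R^d$, there is a norm on $\mathbb R^d$ whose operator norm satisfies $\|A\|_*\le r$ and $\|B\|_*\le r$.

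Cyclic shifts of a word do not change its spectral radius. Exchanging $A$ and $B$, changing the sign of either, and simultaneous similarity affect neither $r$ nor the existence of an s.m.p.

## 2 Cutting products into blocks

### 2.1 Rank one and negative determinants

**Lemma 2.1.** *Let $A,B\in\mathbb R^{d\times d}$. Suppose that (i) $\operatorname{rank}AB\le1$, or (ii) $d=2$ and $\det B<0$. Then some word $A^iB^j$ with $i,j\ge0$ is an s.m.p.*

*Proof.* Let $s=\sup_{i+j\ge1}\rho(A^iB^j)^{1/(i+j)}$. For every $t>\max\{\rho(A),\rho(B)\}$ we have $\|A^iB^j\|=O(t^{i+j})$. So the upper limit of the terms as $i+j\to\infty$ is at most $\max\{\rho(A),\rho(B)\}$, which is itself a term. Hence the supremum is attained. By the Berger–Wang theorem, it remains to show that $\rho(W)\le s^{|W|}$ for words $W$ containing both letters.

(i) Write $AB=uv^T$. A cyclic shift of $W$ has the form $\prod_k (AB)B^{j_k-1}A^{i_k-1}$ with $i_k,j_k\ge1$. Therefore
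$$\rho(W)=\prod_k\big|v^TB^{j_k-1}A^{i_k-1}u\big|=\prod_k\rho(A^{i_k}B^{j_k})\le s^{|W|}.$$

(ii) For real 2×2 matrices $X,Y$, the commutator $\Gamma=[X,Y]=XY-YX$ satisfies
$$\operatorname{tr}\Gamma=\operatorname{tr}\Gamma X=\operatorname{tr}\Gamma Y=0.$$
If $\det\Gamma>0$, then in some real basis $\Gamma$ is a nonzero multiple of $J$, and these identities say that $X$ and $Y$ are symmetric. If $\det\Gamma=0$ and $\Gamma\ne0$, then in some basis $\Gamma=U-I$, and they say that $X$ and $Y$ are upper triangular. If $\Gamma=0$, then $X$ and $Y$ are simultaneously triangularizable over $\mathbb C$.

Consequently $r=\max\{\rho(A),\rho(B)\}$ whenever $\det[A,B]\ge0$. Otherwise $[AB,B]=[A,B]B$ has positive determinant, so we may assume that $AB$ and $B$ are symmetric. By Cayley–Hamilton, each $A^nB$ is a linear combination of these two matrices, hence symmetric. A cyclic shift of $W$ has the form $\prod_kA^{n_k}B$, and so
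$$\rho(W)\le\prod_k\|A^{n_k}B\|_2=\prod_k\rho(A^{n_k}B)\le s^{|W|}.\qquad\square$$

### 2.2 Extremal sequences

In the rest of Section 2 we have $d=2$, and $B$ has no real eigenvector. Thus $r>0$, and Barabanov's theorem provides a norm $\|\cdot\|_*$.

**Lemma 2.2.** *There is an infinite word $\omega$ all of whose factors satisfy $\|W\|_*=r^{|W|}$. It has the following properties.*

1. *If $\rho(C)<r^{|C|}$, then $CCC\cdots$ is not a tail of $\omega$. If moreover $C$ is a scalar matrix, then $C$ is not a factor of $\omega$.*
2. *If a tail of $\omega$ can be cut into blocks $W$ with $\|W\|\le s^{|W|}$ in one fixed operator norm, then $r\le s$.*

*Proof.* Every word satisfies $\|W\|_*\le r^{|W|}$. By (1), equality holds for some word of each length. By submultiplicativity, equality passes to factors. König's lemma now gives $\omega$.

Property 1 follows from Gelfand's formula, and from $\|C\|_*=\rho(C)$ for scalar $C$. For property 2, let $V$ be the concatenation of the first $k$ blocks. Equivalence of norms gives $r^{|V|}=\|V\|_*\le c\,s^{|V|}$ with $c$ independent of $k$. Let $k\to\infty$. $\square$

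For $y>0$ let $N_y(M)=\|\operatorname{diag}(1,y)\,M\operatorname{diag}(1,y)^{-1}\|_2$. This is an operator norm, and
$$N_y(M)=h+\sqrt{h^2+\det M}\quad\text{for } M=\begin{bmatrix}a&b\\c&a\end{bmatrix},\quad h=\tfrac12\,|b/y+cy|.\tag{2}$$
Indeed, the conjugated matrix is $\sqrt{h^2+\det M}$ times a rotation plus $h$ times a reflection, and a rotation and a reflection always agree on some unit vector.

### 2.3 Three pairs of determinant one

**Proposition 2.3.** *The pairs $(A,B)=(U,E)$, $(U,J)$ and $(E,J)$ have the s.m.p.s $A^3B$, $A^4B$ and $(AB)^2A$, respectively.*

*Proof.* Put
$$X_x=U^xJ=\begin{bmatrix}x&-1\\1&0\end{bmatrix}.$$
Each block in the following table equals $\pm X_x$. The claimed s.m.p. is the block with $x=m$.

| $(A,B)$ | blocks | length $L(x)$ | $m$ |
|---|---|---|---|
| $(U,E)$ | $A^{x-1}B$, $x\ge1$ | $x$ | 4 |
| $(U,J)$ | $A^xB$, $x\ge1$ | $x+1$ | 4 |
| $(E,J)$ | $(AB)^{x-1}A$, $x\ge2$ | $2x-1$ | 3 |

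Let $s=\rho(X_m)^{1/L(m)}$, where $\rho(X_4)=2+\sqrt3$ and $\rho(X_3)=\varphi^2$. Then $r\ge s>1$.

*Cutting.* We use Lemma 2.2(1) to cut a tail of $\omega$ into these blocks. For the first two pairs, $AAA\cdots$ is not a tail, and for the second, $B^2$ is not a factor. We cut after each $B$. For the third pair, $B^2$ and $A^3$ are not factors and $ABAB\cdots$ is not a tail. So $AA$ occurs infinitely often, and we cut in the middle of each occurrence.

*Estimating.* Conjugation by the rotation through $\pi/4$ turns $X_x$ into
$$\frac12\begin{bmatrix}x&x-2\\x+2&x\end{bmatrix}.$$
In these coordinates we use $N_y$ with $y^2=(m-2)/(m+2)$. For $x$ in the stated ranges, (2) gives
$$\|X_x\|=h(x)+\sqrt{h(x)^2+1},\qquad h(x)=\frac{mx-4}{2\sqrt{m^2-4}}.$$
The desired bound $\|X_x\|\le s^{L(x)}$ is therefore equivalent to
$$g(x):=\sinh\big(L(x)\log s\big)-h(x)\ge0.$$
The function $g$ is convex on the stated range, and $g(m)=0$. So the bound holds at all integers of the range once it holds at $m-1$ and $m+1$. At these two points it reads as follows.

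| $(A,B)$ | $x=m-1$ | $x=m+1$ |
|---|---|---|
| $(U,E)$ | $(2+\sqrt7)/\sqrt3<2.683<s^3$ | $(4+\sqrt{19})/\sqrt3<4.83<s^5$ |
| $(U,J)$ | $(2+\sqrt7)/\sqrt3<2.683<s^4$ | $(4+\sqrt{19})/\sqrt3<4.83<s^6$ |
| $(E,J)$ | $(1+\sqrt6)/\sqrt5<1.55<s^3$ | $(4+\sqrt{21})/\sqrt5<3.84<s^7$ |

Row by row, the powers of $s$ exceed $2.685$, $5.18$; $2.86$, $4.85$; and $1.78$, $3.847$. Lemma 2.2(2) gives $r=s$. $\square$

### 2.4 Four pairs with a matrix of determinant two

Let $A\in\{U,E\}$ and $B=I\pm J$. Write $R=(I+J)/\sqrt2$ for the rotation through $\pi/4$. Then $A\in\{U,UR^2\}$, $B=\sqrt2R^{\pm1}$ and $R^4=-I$. Hence
$$AB^j=\pm2^{j/2}\,UR^i,\tag{3}$$
where $j\mapsto i$ is a permutation of $\{0,1,2,3\}$. Let $C$ be the word (3) with $i=1$, and $D$ the one with $i=0$. The table lists these words and defines a number $m$.

| $(A,B)$ | $C$ | $D$ | $m$ |
|---|---|---|---|
| $(U,I+J)$ | $AB$ | $A$ | 1 |
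| $(U,I-J)$ | $AB^3$ | $A$ | 1 |
| $(E,I+J)$ | $AB^3$ | $AB^2$ | 1 |
| $(E,I-J)$ | $AB$ | $AB^2$ | 2 |

**Proposition 2.4.** *For each of these four pairs, $C^mD$ is an s.m.p.*

*Proof.* The matrix $UR/\sqrt2$ has rows $(1,0)$ and $(\frac12,\frac12)$. It follows that
$$C^nD=\pm2^{|C^nD|/2}Z_n,\qquad Z_n=\frac1{\sqrt2}\begin{bmatrix}1&1\\c_n&1\end{bmatrix},\qquad c_n=1-2^{-n}.$$
Put $\mu=\rho(Z_m)=(1+\sqrt{c_m})/\sqrt2$ and $s=\rho(C^mD)^{1/|C^mD|}$. Since $\mu>1$, we have $r\ge s>\sqrt2$. Thus $\theta:=\sqrt2/r<1$.

*Cutting.* The word $B^4=-4I$ is not a factor of $\omega$, so a tail of $\omega$ is a concatenation of the four words (3). We exclude $i=2$ and $i=3$ by showing that Barabanov's norm is nearly Euclidean.

Scale its unit ball so that a longest vector $v$ in it has Euclidean length 1. The ball contains the eight vectors $\pm(B/r)^kv$ with $0\le k\le3$. These are spaced at angles $\pi/4$ and have length at least $\theta^3$. So the ball lies between the discs of radii $\theta^3\cos(\pi/8)$ and 1, and every matrix $M$ satisfies
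$$\|M\|_*\le\frac{\|M\|_2}{\theta^3\cos(\pi/8)}.\tag{4}$$

Suppose that a word (3) with $i\in\{2,3\}$ occurs in the concatenation. Then $AB^jA$ is a factor of $\omega$, so $\|AB^jA\|_*=r^{j+2}$. On the other hand,
$$UR^2U=U^T,\qquad UR^3U=\frac1{\sqrt2}\begin{bmatrix}0&-2\\1&0\end{bmatrix},$$
so $\|AB^jA\|_2\le2^{j/2}\varphi$. Now (4) gives
$$\theta^{1-j}\le\frac{\varphi}{2\cos(\pi/8)}<0.88.$$
For $j\ge1$ this contradicts $\theta<1$. For $j=0$ we have $A=E$, and (1) with $n=2$ gives $r^2\le\sqrt2\,\varphi$. Then $\theta>0.93$, again a contradiction.

Thus only $C$ and $D$ occur. Since $\rho(C)=2^{|C|/2}<r^{|C|}$, a tail of $\omega$ can be cut into blocks $C^nD$ with $n\ge0$. By Lemma 2.2(2), it suffices to find an operator norm with $\|C^nD\|\le s^{|C^nD|}$ for all $n$. Equivalently, we need
$$\|Z_n\|\le\mu\,\tau^{\,n-m}\quad(n\ge0),\qquad\text{where }\tau=\mu^{|C|/|C^mD|}.\tag{5}$$

*Estimating for $m=1$.* Here $\mu=(1+\sqrt2)/2$, and for all three pairs $1.113<\mu^{4/7}\le\tau\le\mu$. We use $N_y$ with $y=\sqrt2$. By (2),
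$$\|Z_n\|=\tfrac14\Big(1+2c_n+\sqrt{8+(2c_n-1)^2}\Big)\le\tfrac32.$$
In particular $\|Z_0\|=1\le\mu/\tau$ and $\|Z_1\|=\mu$. The other instances of (5) follow from
$$\|Z_2\|<1.3431<\mu\tau,\qquad\|Z_3\|<1.42<\mu\tau^2,\qquad\tfrac32<\mu\tau^3.$$

*Estimating for $m=2$.* Put $q=\sqrt3/2$ and $\gamma=1.99$. Then $\sqrt2\mu=1+q$, and $\tau=\mu^{2/7}$ lies between $1.082$ and $1.083$. We use the vector norm
$$\|v\|=\max\{q|v_1|+|v_2|,\ \gamma|v_2|\}.$$
Write $t_+=\max\{t,0\}$. For $a,b\ge0$ we have
$$a|v_1|+b|v_2|\le\Big(\frac aq+\frac{(b-a/q)_+}{\gamma}\Big)\|v\|.$$
Apply this with $(a,b)=(q+c_n,\,q+1)$ and with $(a,b)=(\gamma c_n,\gamma)$. With $z=c_n/q$, we obtain
$$\sqrt2\,\|Z_n\|\le\max\Big\{1+z+\frac{(q-z)_+}{\gamma},\ \ \gamma z+(1-z)_+\Big\}.\tag{6}$$
For $n=2$ we have $z=q$, and the right side is exactly $1+q$. The table covers all other $n$; its last column uses $z<1/q$.

| $n$ | 0 | 1 | 3 | 4 | $\ge5$ |
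|---|---|---|---|---|---|
| right side of (6) is below | 1.44 | 1.7225 | 2.011 | 2.16 | 2.30 |
| $(1+q)\tau^{n-2}$ is above | 1.59 | 1.7230 | 2.019 | 2.18 | 2.36 |

This proves (5) for all four pairs, and so $r=s$. $\square$

## 3 The finiteness conjecture

**Theorem 3.1.** *A pair $(A,B)$ has an s.m.p. in each of the following cases:*

- *(a) $A$ and $B$ are binary 2×2 matrices;*
- *(b) $A$ and $B$ are sign 2×2 matrices;*
- *(c′) $A$ and $B$ are binary 3×3 matrices, and either $\min\{\operatorname{rank}AB,\operatorname{rank}BA\}\le1$, or one permutation of the coordinates makes both block upper triangular with the same nontrivial block sizes.*

**Remark.** Parts (a) and (b) were first proved in [7] and [4]. Part (c′) is a special case of part (c) of Mejstrik's theorem [10], which has no condition on the pair. The reduction of block triangular pairs is standard and is also used there.

*Proof.* In dimension two, Lemma 2.1 applies as soon as one determinant is zero or negative, after exchanging the matrices if necessary. So we may assume that both determinants are positive. Two further cases are immediate. If $A$ and $B$ commute, one of them is an s.m.p. If $B=A^T$, then $r\le\|A\|_2=\rho(AB)^{1/2}$, so $AB$ is an s.m.p.

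(a) The only binary matrices with positive determinant are $I$, $U$ and $U^T$, so no case remains.

(b) By Lemma 3.2 below, the remaining pairs are the seven of Propositions 2.3 and 2.4 and the three of Lemma 3.3.

(c′) The first alternative is Lemma 2.1(i). In the second, the spectral radius of a word is the largest spectral radius of its diagonal blocks. By the Berger–Wang theorem, $r$ is then the largest joint spectral radius of a pair of diagonal blocks. Such a pair is binary of dimension one or two, so it has an s.m.p. The same word is an s.m.p. of $(A,B)$. $\square$

### 3.1 Reducing the number of cases

Write $A^{-T}$ for the transpose of $A^{-1}$.

**Lemma 3.2.** *Up to exchange, signs and simultaneous similarity, every non-commuting pair of sign 2×2 matrices with positive determinants is $(U,E)$, $(U,E^T)$, or a pair with*
$$A\in\{U,E\},\qquad B\in\{J,\ I+J,\ I-J,\ A^T,\ A^{-T}\}.$$

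*Proof.* A sign matrix has $ad-bc>0$ exactly when $(ad,bc)$ is $(1,0)$, $(0,-1)$ or $(1,-1)$. Up to sign this leaves twelve matrices:
$$\{I,\,J,\,I+J,\,I-J\},\qquad\{U,\,U^{-1},\,U^T,\,U^{-T}\},\qquad\{E,\,E^{-1},\,E^T,\,E^{-T}\}.$$
The members of the first set commute with each other. Conjugation by signed permutation matrices preserves the class of sign matrices and acts transitively on each of the other two sets. So we may assume that $A=U$, or that $A=E$ and $B$ is outside the second set.

The choices $B\in\{I,A,A^{-1}\}$ commute with $A$. The only other pairs missing from the list are $(U,E^{-T})$ and $(U,E^{-1})$. Since
$$E^{-T}=JU=U^{-1}EU,\qquad E^{-1}=-JU^{-1}=UE^TU^{-1},$$
they are similar to $(U,E)$ and $(U,E^T)$. $\square$

**Lemma 3.3.** *The pairs $(U,U^{-T})$, $(E,E^{-T})$ and $(U,E^T)$ have s.m.p.s.*

*Proof.* We rewrite their words as words in the pairs of Proposition 2.3. Powers of a single letter have spectral radius 1 and can be ignored.

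Let $A\in\{U,E\}$ and $B=A^{-T}=JAJ^{-1}$. Put $F=AJ$, so that $(A,F)$ is $(U,E)$ or $(E,-U)$. For positive exponents,
$$A^{n_1}B^{n_2}\cdots A^{n_{2k-1}}B^{n_{2k}}=\pm\,(A^{n_1-1}F)(A^{n_2-1}F)\cdots(A^{n_{2k}-1}F),$$
and the two words have the same length. Hence $\operatorname{JSR}(A,B)\le\operatorname{JSR}(A,F)$. Conversely, take the s.m.p. of $(A,F)$ given by Proposition 2.3. Its square contains $F$ a positive even number of times, so a cyclic shift of the square occurs on the right. The corresponding word on the left is an s.m.p. of $(A,B)$.

Now let $(A,B)=(U,E^T)$, so that $AB=-J$ and $B^2=-JU$. Every word beginning with $A$ is a concatenation of the words $A$, $AB$ and $B^2$. Up to sign, it therefore equals a word in $U$ and $J$ of no greater length. Since $\operatorname{JSR}(U,J)>1$, this gives
$$\operatorname{JSR}(A,B)\le\operatorname{JSR}(U,J)=\rho(U^4J)^{1/5}.$$
The word $A^3B^2=-U^3JU$ attains this bound. $\square$

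## 4 Notes on dimension three

We count the ordered pairs of binary 3×3 matrices that satisfy the rank condition in (c′). There are 50 binary matrices of rank at most one, so $512^2-462^2=48700$ pairs contain one. In every other such pair, both matrices have rank two.

Binary vectors span nine planes. Six are *large*: they have normal $e_k$ or $e_i-e_j$ and contain three nonzero binary vectors. Three are *small*: they have normal $e_i+e_j-e_k$ and contain two. Index rows and columns by (large, small), and put
$$P=\begin{bmatrix}6&2\\2&0\end{bmatrix},\qquad Q=\begin{bmatrix}12&3\\3&0\end{bmatrix},\qquad w=P\begin{bmatrix}6\\3\end{bmatrix}=\begin{bmatrix}42\\12\end{bmatrix}.$$
Here $P$ counts the rank-two binary matrices with a prescribed row plane and column plane, and $w$ counts those with only one of the two planes prescribed. The matrix $Q$ counts the ordered pairs of planes with orthogonal normals.

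For matrices of rank two, $\operatorname{rank}AB\le1$ means that the row plane of $A$ and the column plane of $B$ have orthogonal normals. This holds for $w^TQw=24192$ pairs. It holds together with $\operatorname{rank}BA\le1$ for $\operatorname{tr}\big((PQ)^2\big)=6984$ pairs. The total is
$$48700+2\cdot24192-6984=90100.$$

The commutator argument of Lemma 2.1(ii) and formula (2) are specific to dimension two. In particular, Theorem 3.1 says nothing about two invertible binary 3×3 matrices without a common invariant subspace. For the full statement (c), the computation in [10] remains the only proof we know.

## Appendix. List of cases

The table collects the twelve pairs of Lemma 3.2.

| $(A,B)$ | s.m.p. | JSR |
|---|---|---|
| $(U,U^T)$, $(E,E^T)$ | $AB$ | $\varphi$ |
| $(U,E)$ | $A^3B$ | $(2+\sqrt3)^{1/4}$ |
| $(U,U^{-T})$ | $A^4B^4$ | $(2+\sqrt3)^{1/4}$ |
| $(E,E^{-T})$ | $A^2BAB^2AB$ | $(2+\sqrt3)^{1/4}$ |
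| $(U,J)$ | $A^4B$ | $(2+\sqrt3)^{1/5}$ |
| $(U,E^T)$ | $A^3B^2$ | $(2+\sqrt3)^{1/5}$ |
| $(E,J)$ | $(AB)^2A$ | $\varphi^{2/5}$ |
| $(U,I+J)$ | $ABA$ | $(2+\sqrt2)^{1/3}$ |
| $(U,I-J)$ | $AB^3A$ | $(4+2\sqrt2)^{1/5}$ |
| $(E,I+J)$ | $AB^3AB^2$ | $(8+4\sqrt2)^{1/7}$ |
| $(E,I-J)$ | $(AB)^2AB^2$ | $(8+4\sqrt3)^{1/7}$ |
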